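# Almost linear growth of the worst-case load-to-voltage gain in islanded microgrids under delayed linear control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-Play (PnP) controllers stabilize Islanded microGrids (ImGs) of any size. We show that load rejection does not scale in the same way once the converters act with a delay $\tau>0$. We consider linear ImGs with $N$ identical Distributed Generation Units (DGUs) of capacitance $C_t$, dynamic or quasi-stationary lines, load currents treated as disturbances, and Linear Time-Invariant (LTI) controllers. For large $N$, in the worst case over topologies and line parameters, the least $H_\infty$ gain from load currents to voltages achievable by decentralized control lies between $cN\tau/(C_t\log^2N)$ and $60N\tau/C_t$, where $c>0$ is absolute. The lower bound allows heterogeneous controllers of any order that are designed from the global model and measure the load currents. It persists under communication with any fixed positive latency per line, whereas instantaneous communication always achieves a gain of at most $40\tau/C_t$. The hard examples are ladders with stiff, weakly damped lines.

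## 1 Introduction

In an ImG, voltage and frequency are regulated by the DGUs themselves. Riverso, Sarzo and Ferrari-Trecate [1] proposed a PnP design in which each controller depends only on its DGU, the adjacent lines and two global scalars. Their analysis uses Quasi-Stationary Line (QSL) models and the fact that inductive lines give *neutral* interactions, which move energy between DGUs without creating it. They also add local compensators for rejecting load currents.

Later work removed the dependence on the lines [2], handled dynamic lines through passivity [3, 4], and relaxed passivity itself [5, 6]. These results certify stability for any number of units. Delay has been shown to limit particular control laws [7, 8]. We are not aware of a size-dependent bound on load rejection that holds for all decentralized LTI controllers.

The closest results concern vehicle strings and consensus networks [9–12]. There the obstruction comes from relative measurements or from integrating or unstable dynamics. Heterogeneous controllers are covered in [10] under further assumptions on the closed loop. The distinction matters, because heterogeneity can remove a limitation that holds for identical controllers [13]. An ImG is stable and passive, and each DGU measures its own voltage, so a different obstruction is needed.

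In this paper the obstruction is the neutral coupling itself. Stiff inductive lines carry waves that leave a DGU before its converter can react. Related phenomena are known: delay can destabilize boundary feedback for the wave equation [14], and the comparison between plant and communication speeds governs the convexity result of [15]. A lumped circuit, however, has no finite propagation speed, and a high-gain controller could try to anticipate a wave from its small precursors. We prove that, in our examples, no LTI controller can keep the gain bounded in this way.

We then construct controllers for arbitrary ImGs. The two bounds determine the worst-case gain of large ImGs within a factor $O(\log^2N)$, and within a constant factor when the latency per line is at most $\tau/\log^2N$.

Section 2 gives the model and the main theorem. Section 3 proves the lower bound and Section 4 constructs the controllers. Section 5 concludes. Open-loop computations are collected in Appendix A.

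## 2 Microgrid model

### 2.1 Electrical model

We use the model of [1], with filter quantities referred to the network side of the transformers. The DGUs are the nodes of a connected graph, and $\mathcal N_i$ is the set of neighbours of DGU $i$. Quantities in the $dq$ frame, which rotates at speed $\omega_0>0$, are vectors in $\mathbb R^2$. With $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$,

$$
\begin{aligned}
C_{ti}(\dot V_i+\omega_0JV_i)&=I_{ti}+\textstyle\sum_{k\in\mathcal N_i}I_{ik}-d_i,\\
L_{ti}(\dot I_{ti}+\omega_0JI_{ti})&=u_i-V_i-R_{ti}I_{ti},\\
L_{ik}(\chi\dot I_{ik}+\omega_0JI_{ik})&=V_k-V_i-R_{ik}I_{ik}.
\end{aligned}\tag{1}
$$

Here $V_i$ is the load voltage, $u_i$ the converter voltage, $d_i$ the load current, $I_{ti}$ the filter current and $I_{ik}=-I_{ki}$ the line current. All electrical parameters are positive. Dynamic lines correspond to $\chi=1$ and QSL lines to $\chi=0$. All results hold for both.

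The uncontrolled ImG is asymptotically stable. Indeed, its stored energy decreases unless all currents vanish, and the second equation then forces $V=0$.

Write $\sigma=\operatorname{Re}s$ and $\operatorname{He}B=(B+B^*)/2$, and let $\|\cdot\|$ be the spectral norm. Define

$$
Z_t=\operatorname{diag}\big(R_{ti}I+L_{ti}(sI+\omega_0J)\big),\qquad Z^{\rm line}_{ik}=R_{ik}I+L_{ik}(\chi sI+\omega_0J).
$$

Then (1) reads $YV=Z_t^{-1}u-d$, where

$$
Y(s)=\operatorname{diag}\big(C_{ti}(sI+\omega_0J)\big)+Z_t^{-1}+\sum_{\text{lines }ik}(e_i-e_k)(e_i-e_k)^T\otimes (Z^{\rm line}_{ik})^{-1}.
$$

For $\sigma\ge0$ the impedances, and hence their inverses, have positive definite Hermitian parts. With $\mathbf C=\operatorname{diag}(C_{ti}I_2)$, it follows that

$$
\operatorname{He}Y(s)>\sigma\mathbf C\quad\text{and}\quad Y(s)-s\mathbf C\ \text{ is bounded}\qquad(\sigma\ge0).\tag{2}
$$

We denote the open-loop impedance matrix by $Z=Y^{-1}$.

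### 2.2 Controllers with delay

Let $y_k$ collect $V_k$, $I_{tk}$, $d_k$ and the currents of all lines at DGU $k$. Let $\delta_{ik}$ be the graph distance.

**Definition 1.** For $\tau>0$ and $\theta\in[0,\infty)$, a *$(\tau,\theta)$-controller* is a law

$$
u_i=\sum_k e^{-s(\tau+\theta\delta_{ik})}K_{ik}(s)\,y_k,
$$

where each $K_{ik}$ is analytic and bounded in some right half-plane. A *decentralized*, or $(\tau,\infty)$-, controller is a law $u_i=e^{-s\tau}K_{ii}(s)y_i$.

Thus $\tau$ is the actuation delay and $\theta$ is the communication latency per line. Decreasing $\theta$ enlarges the class. The $K_{ik}$ may be unstable, may have any order and gain, and may depend on the whole ImG. In particular, the feedback laws and load compensators of [1], followed by a delay, are decentralized controllers. References and their pre-filters do not affect the gain defined next.

The closed loop is $V=-T(s)d$, with $T$ defined for large $\sigma$. Its *gain* is

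$$
\gamma=\sup_{\sigma>0}\|T(s)\|,
$$

with $\gamma=\infty$ if $T$ has no bounded analytic extension to $\sigma>0$. This is the $L_2$ gain from $d$ to $V$. A controller is *regulating* if the closed loop is exponentially stable and $T(0)=0$.

### 2.3 Main result

Fix a DGU $(R_t,L_t,C_t)$, the frequency $\omega_0$ and the line model $\chi$. Let

$$
\Gamma_N(\tau,\theta)=\sup_{\text{ImG}}\ \inf_{\text{controller}}\gamma .
$$

The supremum is over all ImGs with at most $N$ copies of this DGU and arbitrary lines. The infimum is over regulating $(\tau,\theta)$-controllers.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every DGU, $\omega_0$ and $\tau>0$ there is $N_0$ such that, for all $N\ge N_0$ and $\theta\in[0,\infty]$,*

$$
c\Big(\tau+N\min\Big\{\theta,\frac{\tau}{\log^2N}\Big\}\Big)\ \le\ C_t\,\Gamma_N(\tau,\theta)\ \le\ 60\big(\tau+N\min\{\theta,\tau\}\big).
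$$

The controller is chosen after the ImG. The lower bound therefore applies to every PnP procedure that produces controllers as in Definition 1, however far its retuning propagates.

## 3 Lower bound for almost neutral interactions

### 3.1 Feeders and ladders

Put $\omega_r=(L_tC_t)^{-1/2}$ and $\rho_t=R_t/L_t$. Given $v>0$, $\rho>0$ and $\mu\ge0$, define

$$
\Omega=(\mu+3)v,\qquad \alpha=\rho+\frac{\rho_t\omega_r^2}{\Omega^2},\qquad R=\frac{\rho}{C_tv\Omega},\qquad
L=\begin{cases}1/(C_tv\Omega)&\chi=1,\\ 1/(C_tv\omega_0)&\chi=0.\end{cases}
$$

For $\mu=0$ the ImG is a *feeder*: a path of $M$ DGUs joined by lines $(R,L)$. For $\mu>0$ it is a *ladder*: two such feeders whose $x$-th DGUs are joined, for every $x$, by a line $(2R/\mu,2L/\mu)$. *Section $x$* consists of the one or two DGUs at position $x$. We write $B_{xx'}$ for the block of a matrix $B$ between sections $x$ and $x'$.

**Assumption 1.** For an integer $n\le M$,

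$$
\mu\le n,\qquad 1400\log^2n\le v\tau\le n,\qquad \alpha\tau\le1 .
$$

**Theorem 2.** *There is $n_0$, depending only on the DGU, $\omega_0$ and $\tau$, such that if Assumption 1 holds with $n\ge n_0$ and $v\theta\ge6$, then every $(\tau,\theta)$-controller has*

$$
\gamma\ \ge\ \frac1{1000\,C_t}\min\Big\{\frac nv,\ \frac1\alpha\Big\}.
$$

**Remark 1.** Near the frequency $\Omega$, waves cross about $v$ sections per unit time, and the resistances damp them at a rate of order $\alpha$. The minimum in Theorem 2 is thus, up to a constant, the time an *uncontrolled* wave survives in $n$ sections. For $\chi=0$, the quantity $R/(C_t|R+j\omega_0L|^2)$, which is neglected in [1] to obtain neutrality, is at most $\rho/(\mu+3)$.

In the rest of Section 3 and in Appendix A, units are chosen so that $\tau=C_t=1$. Assumption 1 is in force and $n$ is large. The symbol $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly in $M,v,\mu,\rho,s$, the sections and the controller.

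### 3.2 Open-loop propagation

Let $\sigma_0=70\log n$, so that $v/\sigma_0\ge20\log n$. Let $\omega_c=\Omega+\omega_0$ if $\chi=1$ and $\omega_c=\Omega-\omega_0$ if $\chi=0$. Consider the rectangles

$$
\mathcal R=\{s:\ 0<\sigma\le2\sigma_0,\ |\operatorname{Im}s-\omega_c|\le v/10\},\qquad \mathcal R_+=\{s\in\mathcal R:\ \sigma\ge\sigma_0\}.
$$

**Proposition 1.** *There are a constant unit vector $q$ and a function $z(s)$, analytic and nonzero on $\mathcal R$, such that the following hold with $r=|z|=e^{-\kappa}$.*

*(a) On $\mathcal R$, $\ \sigma/(3v)\le\kappa\le2(\sigma+\alpha)/v$.*

*(b) On $\mathcal R_+$, $\ \|Z_{xx'}\|\le r^{|x-x'|}$ for all $x,x'$.*

*(c) On $\mathcal R_+$, for $n/8\le x\le x'\le7n/8$,*

$$
q^*Z_{xx'}q=A(s)\,z^{x'-x}(1+o(1)),\qquad \tfrac12\le v|A(s)|\le\tfrac34,
$$

*where $A$ does not depend on $x,x'$.*

*(d) If $s\in\mathcal R$ and $\sigma=20$, then $\|Z(s)\|\ge1/70$.*

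The proof is a direct computation, given in Appendix A.

### 3.3 What a delayed controller can change

Delay makes the effect of a controller small for large $\sigma$, but with constants that depend on the controller. The next proposition replaces them by constants that depend only on a bound for the closed-loop gain. This is the step that rules out anticipation by high gain.

**Proposition 2.** *Consider a $(1,\theta)$-controller with $0\le\theta\le1/2$ and $\gamma<\infty$.*

*(i) For $\sigma\ge1$, $\ \|T-Z\|\le(\gamma+1)e^{(1-\sigma)/2}$.*

*(ii) If $\gamma\le n$, then $T$ is invertible on $\mathcal R_+$, and there $E=T^{-1}-Y$ satisfies*

$$
\|E_{xx'}\|\le n^{-17}e^{-\sigma\theta|x-x'|/2}.
$$

*Proof.* We begin with an estimate for $\sigma\to\infty$. It is uniform in $\operatorname{Im}s$, but the constants in $O(\cdot)$ may depend on the ImG and on the controller. We use the submultiplicative norm

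$$
\|B\|_\sigma=\max_x\sum_{x'}e^{\sigma\theta|x-x'|}\|B_{xx'}\|.
$$

Write the controller, delays included, as $u=\mathbf Ky$. DGUs in sections $x$ and $x'$ are at distance at least $|x-x'|$, so $\|\mathbf K\|_\sigma=O(e^{-\sigma})$.

By (1), $y=H_VV+H_uu+H_dd$, where the three matrices are bounded for $\sigma\ge0$. The matrices $H_u,H_d$ are block diagonal, while $H_V,Y$ are block tridiagonal. Since $\theta\le1/2$, both $\|H_V\|_\sigma$ and $\|Y\|_\sigma$ are $O(|s|e^{\sigma/2})$.

Put $Q=Z_t^{-1}(I-\mathbf KH_u)^{-1}\mathbf K$. A Neumann series gives $\|Q\|_\sigma=O(e^{-\sigma})$. The closed loop is $(Y-QH_V)V=-(I-QH_d)d$, and both matrices are invertible for large $\sigma$. Therefore $E=(I-QH_d)^{-1}Q(H_dY-H_V)$, and

$$
\|E_{xx'}\|=O\big(|s|\,e^{-\sigma(1/2+\theta|x-x'|)}\big).\tag{3}
$$

(i) By (2), $\|Z\|\le1$ for $\sigma\ge1$. Let $\Delta=T-Z$, which equals $-TEZ$ for large $\sigma$. The function $e^{s/2}\Delta$ is analytic for $\sigma\ge1$ and bounded on vertical strips. By (3) it is $O(|s|)$ on the whole half-plane. On $\sigma=1$ its norm is at most $e^{1/2}(\gamma+1)$. The Phragmén–Lindelöf principle extends this bound to $\sigma\ge1$.

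(ii) Now $\|\Delta\|\le2ne^{-\sigma/2}$. Let $\Lambda=2n^4$. For $\sigma\ge1$, the admittance of a line $(R,L)$ has norm at most $v\Omega$. Hence

$$
\|Y\|\le|s|+\omega_0+\omega_r^2+(4+\mu)v\Omega\le|s|+\Lambda\le2|s+\Lambda| .
$$

Define

$$
F(s)=(s+\Lambda)^4e^{-s/2},\qquad\mathcal U=\{s:\ \sigma>0,\ |F(s)|<1\}.
$$

On the closure of $\mathcal U$ we have $\sigma\ge1$ and $\|Y\Delta\|\le4n\Lambda^{-3}\le1/2$. Thus $T=Z(I+Y\Delta)$ is invertible there, $E$ is analytic, and

$$
E=-(I+Y\Delta)^{-1}Y\Delta Y,\qquad \|E\|\le16n|s+\Lambda|^2e^{-\sigma/2}\le1 .
$$

Fix $x,x'$ and let $a=1+2\theta|x-x'|$. Consider the analytic function

$$
E_{xx'}F^{-a}=E_{xx'}\exp\big(as/2-4a\log(s+\Lambda)\big).
$$

Its norm is at most $1$ on $\partial\mathcal U$, where $|F|=1$. If $s\to\infty$ in $\mathcal U$, then $\sigma\to\infty$, and by (3) the norm is $O(|s|\,|s+\Lambda|^{-4a})\to0$. The maximum principle gives $\|E_{xx'}\|\le|F|^a$ on $\mathcal U$.

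On $\mathcal R_+$ we have $|s|\le\Lambda$ and $(2\Lambda)^4=256n^{16}\le e^{\sigma_0/4}$. Hence $|F|\le e^{-\sigma/4}$, so $\mathcal R_+\subset\mathcal U$ and

$$
\|E_{xx'}\|\le e^{-\sigma/4}e^{-\sigma\theta|x-x'|/2}.
$$

Finally, $e^{-\sigma/4}\le n^{-17}$. ∎

### 3.4 Proof of Theorem 2

We may assume $\gamma\le n$, since otherwise the bound holds. We may also decrease $\theta$ to $6/v\le1/2$.

*Step 1: on $\mathcal R_+$, the closed loop carries the open-loop wave.* On $\mathcal R_+$, Proposition 1(a) gives $\kappa\le3\sigma/v=\sigma\theta/2$. By Proposition 2(ii),

$$
\|E_{xx'}\|\le n^{-17}r^{|x-x'|}.
$$

In the manner of Combes and Thomas [16], introduce the weighted norm

$$
\|B\|_*=\max_x\sum_{x'}r^{-\min\{|x-x'|,\,n\}}\|B_{xx'}\| .
$$

It is submultiplicative, because $\min\{|x-x'|,n\}$ is a metric. Moreover,

$$
\sum_{x'}r^{\max\{|x-x'|-n,\,0\}}\le2n+1+2/\kappa\le3n .
$$

Together with Proposition 1(b), this gives $\|Z\|_*\le3n$ and $\|E\|_*\le3n^{-16}$. From $T=(I+ZE)^{-1}Z$ we obtain $\|T-Z\|_*\le54n^{-14}=o(1/v)$. Proposition 1(c) now yields

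$$
q^*T_{xx'}q=A(s)z^{x'-x}(1+o(1))\qquad(s\in\mathcal R_+,\ \ n/8\le x\le x'\le7n/8).\tag{4}
$$

*Step 2: a scalar test function.* Let $m=\lfloor\frac14\min\{n,v/\alpha\}\rfloor$. Since $v/\alpha\ge v$ is large, $m\ge\frac15\min\{n,v/\alpha\}$. Choose $x_0$ so that

$$
\mathcal I=\{x_0-m+1,\dots,x_0\},\qquad \mathcal I'=\{x_0+1,\dots,x_0+m\}
$$

lie in $[n/8,7n/8]$. Define the analytic function

$$
f(s)=\sum_{x\in\mathcal I}\sum_{x'\in\mathcal I'}z(s)^{x-x'}\,q^*T_{xx'}(s)\,q,\qquad s\in\mathcal R,
$$

and put $B_0=e\gamma m$ and $B_1=m^2/v$. By (4),

$$
B_1/3\le|f|\le B_1\qquad\text{on }\mathcal R_+.\tag{5}
$$

The function $f$ is a bilinear form of $T$ in the vectors with entries $z^{x-x_0}$ and $z^{x_0-x'}$. Each has norm at most $\sqrt m\,r^{-m}$. By Proposition 1(a) and $4m\alpha\le v$,

$$
|f|\le\gamma m\,e^{4m(\sigma+\alpha)/v}\le B_0\,e^{n\sigma/v}\qquad\text{on }\mathcal R.\tag{6}
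$$

*Step 3: return to the imaginary axis.* We claim that $B_0\ge B_1/(9e^2)$. We may suppose $B_0<B_1$. We use a local form of Hadamard's three-lines argument. Let $s_c=\sigma_0+j\omega_c$, $\xi=(s-s_c)/\sigma_0$ and

$$
\varphi(s)=f(s)\,(B_0/B_1)^{\xi/2}\,e^{-\cos\xi}.
$$

On $\mathcal R$ we have $|\operatorname{Re}\xi|\le1$, so $\operatorname{Re}\cos\xi\ge\frac12\cosh(\operatorname{Im}\xi)>0$. We bound $\varphi$ on the boundary.

- As $\sigma\to0$, (6) gives $\limsup|\varphi|\le\sqrt{B_0B_1}$.
- On $\sigma=2\sigma_0$, (5) gives $|\varphi|\le\sqrt{B_0B_1}$.
- On the horizontal sides, $|\operatorname{Im}\xi|=v/(10\sigma_0)\ge2\log n$. Then (6) gives $|\varphi|\le\sqrt{B_0B_1}\,e^{n-n^2/4}\le\sqrt{B_0B_1}$.

By (5) and the maximum principle, $B_1/(3e)\le|\varphi(s_c)|\le\sqrt{B_0B_1}$. This proves the claim, and so

$$
\gamma\ge\frac{m}{9e^3v}\ge\frac1{1000}\min\Big\{\frac nv,\frac1\alpha\Big\}.\qquad∎
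$$

### 3.5 Consequences for meshed and radial ImGs

*Proof of the lower bound in Theorem 1.* Take the ladder with $M=n=\mu=\lfloor N/2\rfloor\ge N/3$ and $\rho=1/n$. For $v\ge1$ and large $N$ we have $\alpha\le2/n$.

Suppose $\theta\ge18/N$, and let $v=\max\{1400\log^2n,\ 6/\theta\}$. Then $v\le n$, Assumption 1 holds, and $1/\alpha\ge n/v$. Theorem 2 gives

$$
\gamma\ge\frac{n}{1000v}\ge\frac{N\min\{\theta,\ 1/\log^2N\}}{4.2\cdot10^6}.
$$

The last numerator is at least $1=\tau$, so the bound of Theorem 1 follows.

Suppose $\theta<18/N$, and let $v=n$. At a point of $\mathcal R$ with $\sigma=20$, Propositions 1(d) and 2(i) give $\gamma\ge\frac1{70}-(\gamma+1)e^{-9.5}$. Hence $\gamma\ge1/100$. This suffices because $1+N\theta<19$. ∎

The rungs of the ladder move the waves to a frequency at which the filter resistances hardly damp them. Without rungs the gain is still unbounded.

**Corollary 1.** *Fix a DGU, $\omega_0$, $\tau>0$ and $\theta\in(0,\infty]$. There is $c'>0$ such that, for every large $n$, there is a line $(R,L)$ with the following property. Every feeder of at least $n$ DGUs built with this line has $\gamma\ge c'n^{2/3}$ under every $(\tau,\theta)$-controller.*

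*Proof.* Apply Theorem 2 with $\mu=0$, $v=n^{1/3}$ and $\rho=n^{-2/3}$. Then $\alpha=(1+\rho_t\omega_r^2/9)\,n^{-2/3}$. ∎

**Remark 2.** These results are asymptotic. The constants are not optimized, and Assumption 1 requires more than $10^5$ sections. The line parameters depend on $n$, and the critical frequencies are far above $1/\tau$, where (1) is an idealization. Resistive loads, if modelled as impedances, would add damping. The results limit what can be guaranteed in model (1) for arbitrary lines.

## 4 Controllers that achieve the upper bound

We return to physical units and allow different DGUs. Let $C_{\min}=\min_iC_{ti}$, and let $D$ be the diameter of the graph.

**Theorem 3.** *Every ImG (1) with $N$ DGUs admits*

*(i) a regulating decentralized controller with $\gamma\le20(2N+1)\tau/C_{\min}$;*

*(ii) for each finite $\theta$, a regulating $(\tau,\theta)$-controller with $\gamma\le40(\tau+\theta D)/C_{\min}$.*

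*Both are finite-dimensional controllers followed by a delay. They measure only voltages and track constant references.*

The controller emulates a shunt conductance, but only at the frequencies where the ImG needs it. This keeps its impulse response small, so the initial part can be removed at little cost. Such truncation is a standard device in dead-time compensation.

*Proof.* In case (i) let $h=\tau$ and $\nu=2N+1$. In case (ii) let $h=\tau+\theta D$ and $\nu=2$. Put $g=1/(4\nu h)$. All inequalities below are for $\sigma\ge0$.

*Step 1: a delay-free admittance.* Let $\tilde Y=\mathbf C^{-1/2}Y\mathbf C^{-1/2}$ and $X=g(\tilde Y+gI)^{-1}$. By (2), $\operatorname{He}X^{-1}\ge I$. Thus $X$ is a stable real rational matrix with

$$
\operatorname{He}X\ge X^*X,\qquad\|X\|\le1,\qquad \lim_{s\to\infty}sX=gI.
$$

Define

$$
P=\Big(\operatorname{tr}X+\frac g{s+g}\Big)I\ \text{ in case (i)},\qquad P=X+\frac g{s+g}I\ \text{ in case (ii)}.
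$$

Note that $\operatorname{Re}\operatorname{tr}X\ge\operatorname{tr}X^*X\ge\|X\|^2$. So in both cases $\operatorname{He}P\ge X^*X$, $\operatorname{He}P(0)\ge I$ and $sP\to\nu gI$. For every vector $b$,

$$
\|b\|\,\|(I+P)b\|\ge\|b\|^2+\|Xb\|^2\ge2\|b\|\,\|Xb\| .
$$

Hence $S=(I+P)^{-1}$ satisfies $\|S\|\le1$ and $\|XS\|\le1/2$. Also $\|S(0)\|\le1/2$. It follows that $\Psi_0=I-S$ is stable and strictly proper, with

$$
\operatorname{He}\Psi_0\ge0,\qquad\operatorname{He}\Psi_0(0)\ge I/2,\qquad s\Psi_0\to\nu gI .
$$

*Step 2: inserting the delay.* The impulse response $\psi$ of $\Psi_0$ has $\psi(0)=\nu gI$. Since $\operatorname{He}\Psi_0(j\omega)=O(\omega^{-2})$, Fourier inversion gives

$$
\psi(t)=\frac1\pi\int_{\mathbb R}\operatorname{He}\Psi_0(j\omega)\,e^{j\omega t}\,d\omega\qquad(t\ge0).
$$

As $\operatorname{He}\Psi_0\ge0$, the Cauchy–Schwarz inequality yields $\|\psi(t)\|\le\nu g$. Let

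$$
\Psi(s)=\int_h^\infty\psi(t)e^{-st}dt .
$$

This is $e^{-sh}$ times a stable, strictly proper rational matrix, and $\|\Psi-\Psi_0\|\le\nu gh=1/4$. The identity

$$
\tilde Y+g\Psi=gX^{-1}\big(I-XS+X(\Psi-\Psi_0)\big)
$$

shows that the least singular value of $\tilde Y+g\Psi$ is at least $g/4$.

*Step 3: integrators.* At $s=0$ we have $\operatorname{He}(\tilde Y+g\Psi)\ge\frac g4I$. By continuity, there is $\delta>0$ such that $\operatorname{He}(\tilde Y+g\Psi)\ge\frac{9g}{40}I$ for $|s|\le\delta$. Let $\varepsilon=\frac g{40}\min\{\delta,1/h\}$.

- For $|s|\ge\delta$, we have $|\varepsilon e^{-sh}/s|\le g/40$.
- For $0<|s|\le\delta$, we have $\operatorname{Re}(\varepsilon e^{-sh}/s)\ge\operatorname{Re}(\varepsilon/s)-\varepsilon h\ge-g/40$.

So the least singular value of $\tilde Y+g\Psi+\varepsilon e^{-sh}s^{-1}I$ is at least $g/5$ for all $s\ne0$. Choose

$$
u=Z_tY_c\,(V_{\rm ref}-V),\qquad Y_c=\mathbf C^{1/2}\Big(g\Psi+\frac{\varepsilon e^{-sh}}sI\Big)\mathbf C^{1/2}.
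$$

The matrix $Z_tY_c$ is $e^{-sh}$ times a proper rational matrix. It is block diagonal in case (i), and $h\ge\tau+\theta\delta_{ik}$ in case (ii). The controller therefore belongs to the required class. The closed loop is

$$
V=(Y+Y_c)^{-1}(Y_cV_{\rm ref}-d),
$$

so $\gamma\le5/(gC_{\min})=20\nu h/C_{\min}$. Letting $s\to0$ gives $T(0)=0$ and exact tracking of constant references.

*Step 4: internal stability.* Realize the rational part of the controller as a stable system in parallel with $2N$ integrators. The closed loop is a retarded delay system. Its characteristic function is a Hurwitz polynomial times

$$
s^{2N}\det(Y+Y_c)/\det Y .
$$

By (2) and Step 3, this has no zero with $\sigma\ge0$ and $s\ne0$. At $s=0$ it equals $\det(\varepsilon\mathbf C)/\det Y(0)\ne0$. A linear retarded system with no characteristic root in $\sigma\ge0$ is exponentially stable [17]. ∎

Since $2N+1\le3N$ and $D\le N$, Theorem 3 gives the upper bound in Theorem 1.

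**Remark 3.** The controller in (i) runs without communication, but it is designed from the global model, so it is not PnP. For fixed $N$, its gain tends to zero with $\tau$. Without a delay, therefore, the gain has no positive lower bound.

## 5 Conclusions

For delayed LTI control of model (1), the size-independent stability guarantees of PnP design have no counterpart for load rejection on arbitrary lines. The optimal worst-case gain is $N^{1-o(1)}$ for decentralized control and for every fixed positive latency per line. It stays bounded exactly when that latency is $O(\tau/N)$. A size-independent guarantee must therefore restrict the lines, rely on physical damping, use such fast communication, or leave the class of LTI controllers.

We have not closed the gap of order $\log^2N$ for decentralized control. Our proof also does not cover nonlinear or time-varying controllers.

## Appendix A: Proof of Proposition 1

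**Decomposition into branches.** In each section, use an orthonormal eigenbasis of $J$, whose eigenvalues are $\varsigma j$ with $\varsigma=\pm1$. For a ladder, also take the normalized sum and difference of the two feeders. Then $Y$ splits into $M\times M$ *branches*

$$
\zeta^{-1}\big((w-2)I+\mathcal L\big),
$$

where $\mathcal L$ is the Laplacian of the path and

$$
p=s+\varsigma j\omega_0,\qquad\zeta=R+L(\chi s+\varsigma j\omega_0),\qquad w=2+\mu'+\zeta\Big(p+\frac{\omega_r^2}{p+\rho_t}\Big),\qquad\mu'\in\{0,\mu\}.
$$

If $w\notin[-2,2]$, the equation $z+z^{-1}=w$ has exactly one root with $|z|=e^{-\kappa}<1$. This root is analytic in $w$, and

$$
\Big(\frac{\operatorname{Re}w}{2\cosh\kappa}\Big)^2+\Big(\frac{\operatorname{Im}w}{2\sinh\kappa}\Big)^2=1 .\tag{7}
$$

This parametrization is classical for chains; see, for example, [18]. By (7), $\kappa$ is nondecreasing in $|\operatorname{Re}w|$ and in $|\operatorname{Im}w|$.

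The sequences $z^{-x}+z^{x-1}$ and $z^x+z^{2M+1-x}$ solve the three-term recursion of the branch. They satisfy its left and right boundary conditions, respectively. Hence the inverse of the branch is the symmetric matrix with entries

$$
\frac{\zeta\,z^{x'-x}}{z^{-1}-z}\cdot\frac{(1+z^{2x-1})(1+z^{2(M-x')+1})}{1-z^{2M}},\qquad x\le x'.\tag{8}
$$

**The main branch.** Take $\mu'=\mu$, with $\varsigma=-1$ if $\chi=1$ and $\varsigma=1$ if $\chi=0$. Let $q$ be the corresponding basis vector. From now on, $p,\zeta,w,z,\kappa$ refer to this branch unless stated otherwise.

On $\mathcal R$ we have $p=\sigma+j\omega$ with $|\omega-\Omega|\le v/10\le\Omega/30$. Also $\sigma=o(v)$, $\rho\le1$ and $2+\mu=\Omega/v-1$. Let $\beta=\omega_r^2/|p+\rho_t|^2\le\omega_r^2/\omega^2=o(1)$.

For $\chi=1$ we have $\zeta=(p+\rho)/(v\Omega)$, and

$$
\operatorname{Re}w=-1+\frac{\Omega^2-\omega^2}{v\Omega}+o(1),\qquad\operatorname{Im}w=\frac{\omega}{v\Omega}\big(2\sigma+(1-\beta)\rho+\beta\rho_t\big).
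$$

For $\chi=0$ we have $\zeta=(\rho/\Omega+j)/v$, and

$$
\operatorname{Re}w=-1+\frac{\Omega-\omega}{v}+o(1),\qquad\operatorname{Im}w=\frac1v\Big((1+\beta)\sigma+(1-\beta)\frac\omega\Omega\rho+\beta\rho_t\Big).
$$

In both cases, for large $n$,

$$
-\tfrac54\le\operatorname{Re}w\le-\tfrac34,\qquad\frac\sigma v\le\operatorname{Im}w\le\frac{3(\sigma+\alpha)}v,\qquad0.96\le v|\zeta|\le1.04 .\tag{9}
$$

**Proof of (a).** By (9), $w\notin[-2,2]$, so $z$ is analytic and nonzero on $\mathcal R$. Equations (7) and (9) give

$$
\tfrac12\operatorname{Im}w\le\sinh\kappa\le\tfrac23\operatorname{Im}w=o(1),
$$

which implies (a).

**Proof of (b).** We first show that, on $\mathcal R_+$, every branch has a root of modulus at most $r$. Recall that $\operatorname{Re}w<0<\operatorname{Im}w$.

- For $\chi=1$, changing $\varsigma$ replaces $p$ by $p+2j\omega_0$. Along this segment, $dw/dp=(2p+\rho+o(1))/(v\Omega)$ has positive real and imaginary parts. So $\operatorname{Re}w$ decreases, $\operatorname{Im}w$ increases, and $\kappa$ increases.
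- For $\chi=0$, the branches with $\varsigma=-1$ have $\operatorname{Re}w=2+\mu'+\omega/v+o(1)\ge4$. They therefore have $\cosh\kappa\ge2$, while the main branch has $\kappa=o(1)$.
- Each remaining branch is obtained from one with $\operatorname{Re}w<0$ by replacing $\mu'=\mu$ with $\mu'=0$. This lowers $\operatorname{Re}w$ and keeps $\operatorname{Im}w$, so $\kappa$ increases.

By (a) and $v\le n$, we have $r^{n/4}\le e^{-\sigma_0/12}=o(1)$ on $\mathcal R_+$. In every branch,

$$
|\zeta|\le2/v,\qquad|z^{-1}-z|\ge r^{-1}-r\ge\sigma/v,\qquad|1-z^{2M}|\ge1/2 .
$$

So (8) has modulus at most $(16/\sigma)\,r^{x'-x}\le r^{x'-x}$. Since $Z_{xx'}$ is diagonal in the chosen basis, (b) follows.

**Proof of (c).** In the stated range of $x,x'$, the second factor in (8) is $1+o(1)$. Put $A=\zeta/(z^{-1}-z)$. By (9), $|z^{-1}-z|=|w^2-4|^{1/2}$ lies in $[1.5,1.9]$. Hence $\frac12\le v|A|\le\frac34$.

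**Proof of (d).** The eigenvalues of $\mathcal L$ are $2-2\cos(\pi k/M)$ for $0\le k<M$. One of them, $\lambda$, is within $\pi/M\le\pi/v$ of $2-\operatorname{Re}w$. For $\sigma=20$, (9) gives $|w-2+\lambda|\le(63+\pi)/v$. Therefore

$$
\|Z\|\ge\frac{|\zeta|}{|w-2+\lambda|}\ge\frac{0.96}{63+\pi}\ge\frac1{70}.\qquad∎
$$
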